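# Logarithmic Energy Reserves for Distributed Resources Subject to Unforeseen Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of discharge-only energy stores can be dispatched without forecasts so that it survives as long as it would with perfect foresight. This ceases to be true when devices can break down. We ask how much additional stored energy restores the guarantee when at most $k$ devices suffer outages or deratings, each observed only as it occurs. For fleets without network constraints, we present a feedback policy for which $\ln(k+1)+4$ times the nominal energy suffices, with unchanged power ratings and whatever the size or heterogeneity of the fleet. In the worst case every causal policy needs a factor of at least $1+\frac12+\dots+\frac1{k+1}$, so this is optimal up to an additive constant. If one policy must perform well for every $k\le K$ simultaneously, we show that its smallest worst-case excess over $\ln(k+1)$ is $(1+o(1))\ln\ln K$.

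## I. Introduction

### A. Background

Batteries and fuel-limited generators are increasingly relied upon to carry an electrical system through a supply shortfall. Evans, Tindemans and Angeli [1] showed that an aggregator of such devices needs no forecast. If it always discharges first the devices that can run longest at full power, it meets every request that could have been met with foresight. Later work characterised the feasible requests [2] and proved that the same rule minimises unserved energy [3]–[5]. These results assume that a device is available whenever it holds energy. Angeli, Dong and Strbac [6] allow partial availability, with the availability windows given as data.

We consider unannounced losses of availability. A dispatcher with foresight would drain a device shortly before it broke down, whereas a real aggregator may find energy stranded in it. We ask what this ignorance costs when only $k$ of the $n$ devices are affected.

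The closest results come from online load balancing. Azar, Naor and Rom [7] showed that arbitrary restrictions on the available servers cost a factor of order $\log n$. Aspnes et al. [8] obtained the same order for heterogeneous servers using exponential prices. More recently, Banerjee, Deo-Campo Vuong and Kleinberg [9] proved that equalising loads is minimax optimal under arbitrary polymatroid requests, which include time-varying power limits. These guarantees deteriorate with $n$, and equalising loads can lose a factor $\ln n$ even when no device fails (Section V). Bar-Noy, Freund and Naor [10] obtained a constant factor for linearly ordered servers, but without outages. Finally, restarting the policy of [1] after each of $k$ permanent outages gives a factor $k+1$. We are not aware of an earlier guarantee that is both independent of $n$ and sublinear in $k$.

We make two contributions. Firstly, we determine the worst-case factor to within an additive constant: it is $\ln(k+1)+O(1)$, and an explicit feedback law attains it. The lower bound is the classical elimination argument of [7], and our use of exponential prices follows [8]. The new ingredient is a choice of device weights that removes all dependence on the fleet. Secondly, we show that no policy is within an additive constant of this factor for all $k$ at once, and we determine the unavoidable excess to leading order.

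Section II formulates the problem. Section III gives the policy and the results, whose proofs are collected in the Appendix. Section IV interprets them, Section V compares alternative policies, and Section VI concludes.

## II. Problem Formulation

### A. Assumptions

1. An aggregator controls finitely many devices with known energies and power ratings.
2. Devices only discharge, and they are coupled only through their total output.
3. At most $k$ devices are faulty. A faulty device may be disconnected, derated and repaired any number of times.
4. The aggregator observes the present request and the present availability of each device. It knows nothing about their future values.
5. The benchmark is a dispatcher that faces the same requests and faults, but knows them in advance.

### B. Motivation

The storm or network fault that islands a system can also trip inverters and cut communication links. Planners commonly describe such risks by a number of contingencies, as in the $N-k$ criterion. One could simply write off the faulty devices and guarantee only what the others can deliver. However, this discards everything that those devices could have supplied while they were working, which may be most of the energy in the fleet. We instead retain the scenario-by-scenario standard of [1]: whatever could have been survived with foresight should be survived without it.

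### C. Mathematical formulation

Device $i\in\{1,\dots,n\}$ has nominal energy $E_i>0$, rating $\bar p_i>0$ and nominal *time-to-go* $x_i\doteq E_i/\bar p_i$. We number the devices from shortest to longest,
$$x_1\le x_2\le\dots\le x_n .$$

A *scenario* consists of a measurable request $P^r(t)\ge0$ and measurable available powers $a_i(t)\in[0,\bar p_i]$, for $t\geq 0$. Device $i$ is *reliable* if $a_i\equiv\bar p_i$, and *faulty* otherwise. It suffers a *permanent outage* if $a_i$ drops from $\bar p_i$ to zero and stays there. A measurable input $u(\cdot)$ *meets* the request if, for almost all $t$,
$$0\le u_i(t)\le a_i(t)\quad\forall i,\qquad \sum_i u_i(t)=P^r(t).$$
We measure the use of a device by its *depth*,
$$L_i(t)\doteq\frac1{E_i}\int_0^t u_i(\tau)\,d\tau .$$
A depth above 1 represents the use of energy beyond the nominal amount.

**Definition II.1.** A scenario is **feasible** if some input meets the request with every depth at most 1 at all times. The **clairvoyant time to failure** of a scenario is the supremum of the times $t$ for which it becomes feasible when the request is set to zero from $t$ onwards.

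A *causal policy* for a given fleet assigns an input to each scenario, in such a way that scenarios agreeing on $[0,t)$ receive inputs agreeing almost everywhere on $[0,t)$.

**Definition II.2.** A causal policy has **reserve factor** $c$ against $k$ faults if, in every feasible scenario with at most $k$ faulty devices, it meets the request with every depth at most $c$ at all times. We denote by $c^*(k)$ the infimum of the values $c$ for which every fleet admits such a policy.

In this notation, the theorem of [1] gives $c^*(0)=1$. We write $H_m\doteq1+\frac12+\dots+\frac1m$, and recall that $H_m>\ln m+\frac12$.

## III. Feedback Policy

Given weights $\rho_i>0$ and a constant $\gamma>1$, assign to each device the *priority*
$$s_i(t)\doteq\rho_i\,e^{-L_i(t)/\gamma}. \tag{1}$$
Devices are dispatched in descending order of priority. That is, $0\le u_i\le a_i$ and
$$\sum_i u_i=\min\Big\{P^r,\sum_i a_i\Big\},\qquad \big(s_j>s_i\ \text{ and }\ u_i>0\big)\implies u_j=a_j. \tag{2}$$
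No separate rule for ties is needed:

**Lemma III.1.** *For every scenario, the closed-loop dynamics $\dot L_i=u_i/E_i$, $L(0)=0$, subject to (2) almost everywhere, have a unique absolutely continuous solution. The resulting policy is causal.*

Our weights are built from the *secured energy* of device $i$,
$$\sigma_i(k)\doteq E_i+\min_{|F|\le k}\ \sum_{j<i,\ j\notin F}E_j . \tag{3}$$
This is its own energy plus that of all shorter devices other than the $k$ largest. It is relevant because a device cannot be heavily used unless the reliable shorter devices keep pace with it:

**Lemma III.2.** *Let $j<i$ and let device $j$ be reliable. Under (2), for all $t\ge0$,*
$$\rho_j\ge\rho_i\implies L_j(t)\ge L_i(t),\qquad \rho_j\le\rho_i\implies s_j(t)\le s_i(t).$$

This reduces the analysis of the dynamics to a static property of the weights.

**Lemma III.3.** *Suppose that a constant $A$ satisfies*
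$$\sum_j E_j\min\{1,(\eta/\rho_j)^\gamma\}\le A\eta\qquad\forall\eta>0. \tag{4}$$
*Then, for every $k\ge0$, the policy (2) has reserve factor*
$$1-\ln2+\gamma\ln\Big(2A\max_i\frac{\rho_i}{\sigma_i(k)}\Big) \tag{5}$$
*against $k$ faults.*

The secured energies satisfy (4) with a constant that does not depend on the fleet.

**Lemma III.4.** *For every $k\ge0$, $\gamma>1$ and $Q\ge1$, the weights $\rho_j=\sigma_j(k)$ satisfy (4) with*
$$A=\frac{k+Q}{1-Q^{1-\gamma}/\gamma}. \tag{6}$$

These Lemmas lead to our first main result.

**Theorem III.5.** *Let $k\ge1$. For every fleet, the policy (2) with*
$$\rho_i=\sigma_i(k),\qquad\gamma=1+\frac1{\ln(k+1)+2}$$
*has reserve factor $\ln(k+1)+4$ against $k$ faults. Moreover,*
$$H_{k+1}\le c^*(k)\le\ln(k+1)+4 .$$
*The lower bound holds even for identical devices and permanent outages.*

Applying the Theorem to truncated requests, and using causality, gives the following.

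**Corollary III.6.** *Let each device hold $\ln(k+1)+4$ times its nominal energy, with its rating unchanged. In every scenario with at most $k$ faulty devices, feasible or not, the policy of Theorem III.5 meets the request at least until the clairvoyant time to failure of the nominal fleet.*

This policy depends on $k$. It is natural to ask for a single policy that draws on its reserves only as far as the realised number of faults requires. Let $\Delta(K)$ be the infimum of the values $\Delta$ such that every fleet admits one causal policy that, for each $k=0,1,\dots,K$, has reserve factor $\ln(k+1)+\Delta$ against $k$ faults.

**Theorem III.7.** *As $K\to\infty$,*
$$\ln\ln K-2\ln\ln\ln K-O(1)\ \le\ \Delta(K)\ \le\ \ln\ln K+\ln\ln\ln K+O(1).$$
*The lower bound holds even for permanent outages. The upper bound is attained by the policy (2) with*
$$N=\lceil\log_2(K+1)\rceil+1,\qquad\gamma=1+\frac1N,\qquad\rho_i=\min_{q=0,\dots,N-1}2^q\,\sigma_i(2^q-1). \tag{7}$$

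## IV. Interpretation of the Results

The aggregator faces two risks. A future power spike makes it desirable to spare the short devices, as in [1]. A future outage makes it desirable to draw early on any device in which a large share of the energy could be stranded. These aims conflict when a device is both short and large.

The secured energy arbitrates between them. For $k=0$ it increases along the time-to-go ordering, so the longest devices have the highest initial priority. For $k\ge n-1$ it equals $E_i$, so the largest devices do. In between, a device is used early if it is large, or if it is backed by shorter devices whose energy $k$ faults cannot remove. The weights are computed once, after which each priority depends only on the energy that the device itself has delivered.

Theorem III.5 shows that the reserve requirement can be set by the contingency level alone. Enlarging or diversifying the fleet never pushes it more than $3.5$ above the requirement of $k+1$ identical devices. Additional power cannot replace this energy, since the ratings play no part in the lower bound.

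Theorem III.7 shows that the absence of trade-offs found in [1] does not extend across contingency levels, even up to an additive constant. In its proof, a pool of many small devices is a safe source of energy if faults are few, but must be preserved if they are many. The fleets in that proof are extremely large and heterogeneous, and the penalty grows very slowly, so its significance is mainly structural.

## V. Numerical Demonstrations

### A. Alternative policy choices

We examine three natural alternatives on examples that can be evaluated by hand.

*1) Longest First:* Apply the policy of [1] to the enlarged energies $cE_i$. No value $c\ge1$ suffices for all fleets, even against one outage. Take $(E_1,\bar p_1)=(c,2c^2)$ and $(E_2,\bar p_2)=(1,1)$. Request unit power on $[0,c+1)$, and let device 1 fail at time $c$. The scenario is feasible, by using device 1 and then device 2. However, the enlarged times-to-go are $\frac12$ and $c$, so the policy starts with device 2. It leaves at most $\frac12$ in that device at time $c$, when 1 is needed.

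*2) Longest First with Restarts:* Apply the policy of [1] to the nominal energies, and give each surviving device a fresh nominal allowance after every outage. For permanent outages, the request between successive events is feasible for the devices then working, so a factor $k+1$ suffices.

This factor cannot be improved for this policy. Take $k+1$ devices with equal times-to-go and energies $E_i=B^{-i}$, where $B\ge e$. In round $i$, request energy $E_i$ at the smallest rating in the fleet, and then fail device $i$ if $i\le k$. Each round is shared in proportion to energy, so the last device reaches depth
$$\sum_{i=1}^{k+1}\frac{E_i}{E_i+\dots+E_{k+1}}\ge(k+1)\Big(1-\frac1B\Big).$$
By contrast, the policy of Theorem III.5 has $\rho_i=E_i$ here. It serves round $i$ from device $i$ alone, and no depth exceeds 1.

*3) Equal Depth:* Use (2) with equal weights, which is the load-equalising rule. It behaves as the restart policy does on the preceding example. It can also perform poorly with no faults. Take $n$ devices of unit energy with ratings $M,M^2,\dots,M^n$, and request one unit of energy at each of these powers in turn. As $M\to\infty$, request $i$ is shared equally among the $n-i+1$ most powerful devices, so the largest depth tends to $H_n$.

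### B. Results

Table I compares worst-case guarantees. The proposed policy uses $\rho_i=\sigma_i(k)$, and its entries are (5)–(6) evaluated at the listed parameters and rounded up.

**Table I.** Reserve factors over all fleets.

| $k$ | Lower bound $H_{k+1}$ | Proposed policy | $(\gamma,Q)$ | Restarts (permanent outages only) |
|---|---|---|---|---|
| 1 | 1.50 | 3.9 | (1.5, 1.5) | 2 |
| 10 | 3.02 | 5.6 | (1.3, 5) | 11 |
| 100 | 5.20 | 7.7 | (1.2, 20) | 101 |
| 1000 | 7.49 | 9.8 | (1.1, 200) | 1001 |

For very few permanent outages, restarting has the better guarantee. The proposed policy has a much better one for larger $k$, and it also covers repeated outages and deratings.

## VI. Conclusions and Future Work

We have measured, in stored energy, the cost of not knowing which devices in a discharge-only fleet will break down. Against $k$ faulty devices the worst-case factor is $\ln(k+1)+O(1)$, uniformly over fleets, and a fixed priority law attains it. Covering all $k\le K$ with one policy adds $(1+o(1))\ln\ln K$.

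We have not determined $c^*(k)$ exactly for any $k\ge1$. In particular, it remains open whether $c^*(k)=H_{k+1}$, which would mean that a 50% reserve always suffices against a single fault. Common-mode faults, which remove whole groups of devices, are a further natural extension.

## Appendix

### A. Proof of Lemma III.1

Let $\mathcal U(t)$ be the set of vectors with $0\le u_i\le a_i(t)$ and the total prescribed in (2). The priority condition in (2) says exactly that $u$ minimises
$$\sum_i(L_i-\gamma\ln\rho_i)\,u_i \tag{A.1}$$
over $\mathcal U(t)$. The set of minimisers is nonempty, compact, convex, uniformly bounded and upper semicontinuous in $L$. For fixed $L$ it has a selection that is measurable in $t$, obtained by filling the devices in a fixed order of descending priority. A differential inclusion with these properties has an absolutely continuous solution on every bounded interval [11, §5].

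Let $L$ and $L'$ be two solutions, with inputs $u$ and $u'$. Adding their optimality inequalities for (A.1) gives, almost everywhere,
$$\frac{d}{dt}\sum_iE_i(L_i-L_i')^2=2\sum_i(L_i-L_i')(u_i-u_i')\le0 .$$
Hence $L=L'$. The same argument applies on any initial interval on which two scenarios agree, which proves causality. ∎

### B. Proof of Lemma III.2

Whenever $L_i-L_j>\gamma\ln(\rho_i/\rho_j)$ we have $s_j>s_i$. At almost every such time, (2) gives either $u_i=0$ or $u_j=\bar p_j$. In the latter case $\dot L_i\le1/x_i\le1/x_j=\dot L_j$. Thus $\dot L_i\le\dot L_j$ in both cases. Since $L_i-L_j$ is absolutely continuous and starts at zero,
$$L_i(t)-L_j(t)\le\max\{0,\gamma\ln(\rho_i/\rho_j)\}\qquad\forall t\ge0 .$$
Both implications follow. ∎

### C. Proof of Lemma III.3

Consider a feasible scenario with at most $k$ faulty devices, and let $\tilde u$ be an input that demonstrates its feasibility. Then $P^r\le\sum_ia_i$ almost everywhere, so the policy meets the request.

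Fix $t$, and let $i$ be the smallest index maximising $L_i(t)$. Let $\mathcal C$ consist of $i$ and all reliable devices $j<i$. Each such $j$ has $L_j(t)<L_i(t)$. The first implication of Lemma III.2 therefore gives $\rho_j<\rho_i$, and the second then applies. Hence
$$s_j(t)\le s_i(t)\quad\forall j\in\mathcal C,\qquad\sum_{j\in\mathcal C}E_j\ge\sigma_i(k). \tag{A.2}$$

For every device $j$, define
$$w_j\doteq e\,\big(s_i(t)/\rho_j\big)^\gamma,\qquad h_j(\ell)\doteq\min\{1,w_je^\ell\}.$$
At any time $\tau$,
$$h_j(L_j(\tau))=\min\big\{1,\ e\,(s_i(t)/s_j(\tau))^\gamma\big\},$$
which is the same nonincreasing function of priority for all devices. If $u_j>\tilde u_j$ and $u_l<\tilde u_l$, then $u_j>0$ and $u_l<a_l$. By (2) we then have $s_l\le s_j$, and so $h_j(L_j)\le h_l(L_l)$. As the two inputs have equal totals, it follows that
$$\sum_jh_j(L_j(\tau))\,u_j(\tau)\le\sum_jh_j(L_j(\tau))\,\tilde u_j(\tau)$$
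almost everywhere. We integrate over $[0,t]$, using the monotonicity of $h_j(L_j(\cdot))$ and $\int\tilde u_j\le E_j$, to obtain
$$\sum_jE_j\delta_j\ge0,\qquad\delta_j\doteq h_j(L_j(t))-\int_0^{L_j(t)}h_j(\ell)\,d\ell . \tag{A.3}$$

The function $\ell\mapsto h_j(\ell)-\int_0^\ell h_j$ starts at $\min\{1,w_j\}$. It is constant while $w_je^\ell<1$, and has slope $-1$ thereafter. Hence $\delta_j\le\min\{1,w_j\}$ for all $j$.

For $j\in\mathcal C$, (A.2) gives $w_je^{L_j(t)}\ge e$. If $w_j\le1$, the slope has been $-1$ over an interval of length at least 1, so $\delta_j\le w_j-1$. If $w_j>1$, then
$$\delta_j=1-L_j(t)\le\min\{1,\ln w_j\}\le\min\{1,w_j-1\}.$$
In both cases $\delta_j\le\min\{2,w_j\}-1$.

Set $\eta=(e/2)^{1/\gamma}s_i(t)$, so that $w_j=2(\eta/\rho_j)^\gamma$. Combining (A.2), (A.3) and (4),
$$\sigma_i(k)\le\sum_jE_j\min\{2,w_j\}\le2A\eta=2A\,(e/2)^{1/\gamma}\rho_i\,e^{-L_i(t)/\gamma}.$$
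Solving for the largest depth $L_i(t)$ gives (5). ∎

### D. Proof of Lemma III.4

Fix $\eta>0$ and put $\hat\sigma_j\doteq\max\{\sigma_j(k),\eta\}$, so that $\hat\sigma_j\ge E_j$. For $r\ge\eta$, let $\mathcal J_r\doteq\{j:\hat\sigma_j\le r\}$. If this set is nonempty, let $i$ be its largest index. By (3), after the removal of at most $k$ members, $\mathcal J_r$ has total energy at most $\sigma_i(k)\le r$. Therefore
$$\sum_{j\in\mathcal J_r}E_j\min\Big\{1,\frac r{Q\hat\sigma_j}\Big\}\le\sum_{j\in\mathcal J_r}\min\Big\{E_j,\frac rQ\Big\}\le r+\frac{kr}Q .$$
Multiply by $r^{-\gamma-1}$ and integrate over $r\ge\eta$. Substituting $r=\hat\sigma_jv$ in the $j$th term gives
$$I\sum_jE_j\hat\sigma_j^{-\gamma}\le\frac{(k+Q)\,\eta^{1-\gamma}}{Q(\gamma-1)},$$
where
$$I\doteq\int_1^\infty\min\{1,v/Q\}\,v^{-\gamma-1}\,dv=\frac{1-Q^{1-\gamma}/\gamma}{Q(\gamma-1)} .$$
Multiplying by $\eta^\gamma/I$ yields (4) with the constant (6). ∎

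### E. Proof of Theorem III.5

*Upper bound.* Write $\ell=\ln(k+1)$ and $d=\gamma-1=1/(\ell+2)$, and choose $Q=k+1$. Then
$$\frac{Q^{1-\gamma}}\gamma=\frac{e^{2d-1}}{1+d}\le\frac23,$$
because the middle expression increases with $d$, and $d\le\frac12$. By Lemma III.4, (4) holds with $A=6(k+1)$. The factor (5) is then
$$1-\ln2+(1+d)(\ell+\ln12)=\ell+2+\ln6+d(\ln12-2).$$
For $k\ge1$ we have $d<0.38$, so this is less than $\ell+4$.

*Lower bound.* We state the elimination argument of [7] in a form that we shall reuse. Consider $m$ working devices with a common energy $E$ and a common rating. Suppose that they have mean depth $\bar L$ under a given policy, and that the clairvoyant has not yet used them.

To *eliminate* this group, make $m$ successive requests, each for energy $E$ at the common rating. After each request but the last, permanently fail a least-used working member of the group. The clairvoyant serves each request from the device about to fail, and the last from the survivor. Since the policy is causal, this procedure defines a fixed scenario.

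When $m'$ members are working, each unit of energy that they supply raises their mean depth by $1/(m'E)$. Removing a least-used member does not lower the mean. Hence, if devices outside the group supply at most $\lambda$ in total during the elimination, the survivor finishes at depth at least
$$\bar L+H_m-\lambda/E . \tag{A.4}$$
Eliminating an entire fleet of $k+1$ identical devices uses $k$ outages and forces a depth of at least $H_{k+1}$. ∎

### F. Proof of Theorem III.7

*Upper bound.* With the weights (7),
$$\min\{1,(\eta/\rho_j)^\gamma\}\le\sum_{q=0}^{N-1}\min\Big\{1,\Big(\frac{2^{-q}\eta}{\sigma_j(2^q-1)}\Big)^\gamma\Big\}.$$
Apply Lemma III.4 to term $q$, with $2^q-1$ faults and $Q=2^q$. Since $\gamma\ge2^{1/N}$, and $1-2^{-y}\ge y/2$ on $[0,1]$,
$$1-Q^{1-\gamma}/\gamma\ge1-2^{-(q+1)/N}\ge\frac{q+1}{2N}.$$
Term $q$ therefore contributes at most $4N\eta/(q+1)$ to the sum in (4), which thus holds with $A=4NH_N$.

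Given $k\le K$, take the least $q$ with $2^q\ge k+1$. Then $q\le N-1$, and
$$\rho_i\le2^q\sigma_i(2^q-1)\le2(k+1)\sigma_i(k).$$
Lemma III.3 gives the reserve factor
$$1-\ln2+\Big(1+\frac1N\Big)\ln\big(16(k+1)NH_N\big)=\ln(k+1)+\ln(NH_N)+O(1).$$
The error term is uniform in $k\le K$, because $k+1\le2^N$. This proves the upper bound.

*Lower bound.* Fix an integer $J\ge2$, let $R=J^2\lceil2\ln J\rceil$, and suppose that $K\ge(2J^2)^R$. We construct a fleet for which no policy achieves
$$\Delta=2\ln J-8. \tag{A.5}$$
This is sufficient. Indeed, the largest admissible $J$ satisfies $J\le\ln K=O(J^2\ln^2J)$, and hence $2\ln J\ge\ln\ln K-2\ln\ln\ln K-O(1)$.

*The fleet.* A *core* consists of $m_0=J^{2R}$ devices, each of unit energy and rating $M^{R+1}$. For $r=1,\dots,R$, *pool* $r$ consists of $n_r=2^{R-r}m_0$ identical devices, each of rating $M^r$, with total energy $\mu_r=J^{2(R-r)}$.

Every request will be made at one of the powers $M^r$, $1\le r\le R+1$. At that power, the pools numbered below $r$ can together supply at most a fraction $n/M$ of the request. We call this supply *leakage*. A feasible scenario requests at most $\sum_iE_i$ in total. We may therefore choose $M$ so large that total leakage is at most half the smallest device energy, and in particular at most $\frac12$.

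Suppose that a policy achieves (A.5) on this fleet. Let $m$ be the current number of working core devices, let $\bar L$ be their mean depth, and define
$$\Phi\doteq\bar L+H_m .$$
Initially $\Phi=H_{m_0}$. We run $R$ stages, each of which will raise $\Phi$ by at least $J^{-2}$.

*Stage $r$.* The stage begins with $m\ge J^2\mu_r$. At this point the clairvoyant has used neither the working core devices nor pools $r,\dots,R$. All requests in the stage are made at power $M^r$. For $j=J,J-1,\dots,1$, we proceed as follows.

1. While $m>j^2\mu_r$, request one unit of energy and then fail a least-used working core device. The clairvoyant serves the request from that device.
2. Request energy $\mu_r$. We call this *burst* $j$.
3. If $\Phi$ is now at least $J^{-2}$ above its value at the start of the stage, end the stage. The clairvoyant serves this burst from pool $r$.
4. Otherwise, if $j>1$, fail $\mu_r$ least-used working core devices. The clairvoyant serves the burst from these devices.

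After step 4 we have $m=(j^2-1)\mu_r\ge(j-1)^2\mu_r$, so the next iteration is well defined. A pending burst can always be assigned to working core devices, so the requests made so far always form a feasible scenario, and the policy meets them. If the stage ends at step 3 and $r<R$, then $m\ge\mu_r=J^2\mu_{r+1}$, and the conditions for the next stage hold.

*Each stage ends at step 3.* Suppose instead that the test fails for every $j$, and consider the instant just after burst 1. We bound the energy $Z$ supplied by the pools during the stage from both sides.

For each request of the stage, divide the energy supplied by the pools by the value of $m$ at that time. Let $S_j$ be the sum of these ratios up to and including burst $j$, with $S_{J+1}=0$. Apart from subtracting these ratios, the steps change $\Phi$ as follows.

- A unit request adds $1/m$ to $\bar L$, and the subsequent outage removes $1/m$ from $H_m$.
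- Burst $j$ adds $1/j^2$ to $\bar L$.
- Step 4 removes $H_m-H_{m-\mu_r}\le1/(j^2-1)$ from $H_m$.

No outage lowers $\bar L$. Hence, just after burst $j$, the increase in $\Phi$ is at least
$$\frac1{j^2}-\sum_{l=j+1}^J\frac1{l^2(l^2-1)}-S_j\ \ge\ \frac1{j^2}-\frac1{j^3}-S_j ,$$
where we have used $l^2-1\ge j^2$ and $\sum_{l>j}l^{-2}\le1/j$. The failure of each test thus gives $S_j>j^{-2}-j^{-3}-J^{-2}$.

Every request contributing to $S_j-S_{j+1}$ is made with $m\ge j^2\mu_r$. Summing by parts,
$$\frac Z{\mu_r}\ge\sum_{j=1}^Jj^2(S_j-S_{j+1})=\sum_{j=1}^J(2j-1)S_j>\sum_{j=1}^J\Big(\frac2j-\frac3{j^2}+\frac1{j^3}\Big)-1>2\ln J-5 . \tag{A.6}$$

For the opposite bound, fix a pool $q\ge r$ and let $\bar L_q$ be its mean depth at this instant. Consider the following continuation. Assign the pending burst to the $\mu_r$ working core devices. Fail these devices and all pools numbered above $q$, and then eliminate pool $q$. This scenario is feasible, and its number of faulty devices is
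$$m_0+\sum_{l>q}n_l+(n_q-1)=2n_q-1\le K .$$
During the elimination, the only supply from outside pool $q$ is leakage. By (A.4), some device reaches depth at least
$$\bar L_q+H_{n_q}-\tfrac12>\bar L_q+\ln n_q .$$
The policy guarantees a depth of at most $\ln(2n_q)+\Delta$, so $\bar L_q\le\Delta+\ln2<2\ln J-7$.

By causality, $\bar L_q$ does not depend on the continuation, so this bound holds for all $q\ge r$ simultaneously. Pools numbered below $r$ supply only leakage during the stage. Since $\sum_{q\ge r}\mu_q\le\mu_r\big(1+\frac1{J^2-1}\big)$, $2\ln J\le J^2-1$ and $\mu_r\ge1$, we obtain
$$Z\le(2\ln J-6)\mu_r+\tfrac12<(2\ln J-5)\mu_r .$$
This contradicts (A.6), so every stage ends at step 3.

*Conclusion.* After the $R$ stages,
$$\Phi\ge H_{m_0}+R/J^2\ge H_{m_0}+2\ln J .$$
We now eliminate the remaining core devices, during which the pools supply only leakage. The complete scenario is feasible and has $m_0-1\le K$ faulty devices. By (A.4), the survivor reaches depth at least $\Phi-\frac12>\ln m_0+2\ln J$. This exceeds the guaranteed value $\ln m_0+\Delta$, so no policy achieves (A.5). ∎
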